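\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Pe}{\mathsf{P}_{\mathrm{e}}}
\newcommand{\upC}{\overline{C}}
\newcommand{\xa}{x_{\mathrm{a}}}
\newcommand{\xr}{x_{\mathrm{r}}}

\begin{document}

\title{On the Reliability Bounds for Common-Message Broadcasting with Variable-Length Feedback: An~Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong and Tan bounded the reliability function of the discrete memoryless broadcast channel with a common message and variable-length feedback. They assumed finite alphabets and finite divergences between the rows of each marginal channel, and their bounds coincide for stochastically degraded channels. We give a short, self-contained proof of both bounds under the same assumptions. The converse cuts the output sequence at a deterministic time and applies one consequence of Chebyshev's inequality to each of the two pieces. It needs no posterior entropy, no Fano inequality and no optional stopping theorem. For a single receiver it proves Burnashev's converse. The achievability proof uses the Yamamoto--Itoh scheme and dominates all the stopping times by one geometric random variable.
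\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged~\cite{Shannon56}, but it improves the error exponent when the decoding time is allowed to be random. Burnashev~\cite{Burnashev} showed that the best exponent at a rate $R$ below the capacity $C_1$ is
\begin{equation}
E(R)=B_1\left(1-\frac{R}{C_1}\right), \label{eq:burnashev}
\end{equation}
where $B_1$, assumed finite, is the largest divergence between two rows of the channel matrix. Yamamoto and Itoh~\cite{YI} attained this exponent by alternating a message phase and a control phase. Truong and Tan~\cite{TT} considered the discrete memoryless broadcast channel (DM-BC) in which $K$ receivers must decode the same message, each at its own stopping time. They obtained lower and upper bounds of the form~\eqref{eq:burnashev}, restated in Theorem~\ref{thm:main} below. This paper gives a simpler proof of their theorem.

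The idea of the converse is as follows. Consider a code with $M$ messages and error probability $\Pe$, and a receiver whose channel has capacity $C_j$ and largest divergence $B_j$. After slightly fewer than $(\ln M)/C_j$ channel uses, some wrong message is, with high probability, at least as likely as the true one. In $l$ further uses, the true message typically gains a factor of at most about $e^{lB_j}$ on this rival. Stopping requires a lead of about $1/\Pe$. The receiver is therefore unlikely to stop much before time $(\ln M)/C_j+\ln(1/\Pe)/B_j$.

\subsection{Main Contributions}

The theorems in this paper are those of~\cite{TT}, and our contribution is the proof. Throughout, the alphabets are finite and every $B_j$ is finite.
\begin{itemize}
\item For the converse, we turn the preceding paragraph into one fixed-length inequality (Lemma~\ref{lem:cut}). Its proof applies the same change of measure twice. The random decoding time then enters only through Markov's inequality. The argument is the same for every $K$, including $K=1$.
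\item For achievability, we observe that every receiver has stopped by the end of the first round in which nothing goes wrong. This makes the moment estimates in~\cite{TT} for the maximum of $K$ stopping times unnecessary.
\end{itemize}

\subsection{Related Works}

Burnashev's converse~\cite{Burnashev} bounds the drifts of the posterior entropy and of its logarithm, and patches the two bounds into one submartingale. The converses of Nakibo\u{g}lu and Gallager~\cite{NG} and of Truong and Tan~\cite{TT} follow this method. The simplest earlier proof that we know is that of Berlin, Nakibo\u{g}lu, Rimoldi and Telatar~\cite{BNRT}. They split the transmission at the first time the posterior error probability falls below a threshold, and treat the remainder as a binary hypothesis test. Our division into a capacity part and a testing part follows theirs. Their proof is written for one receiver, but they note that it accommodates randomized encoders, and from the viewpoint of one receiver the other outputs only randomize the encoder. We therefore take~\cite{BNRT} as the standard of comparison; see the end of Section~\ref{sec:converse}.

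Cutting a block at a deterministic time is the idea behind the straight-line bound of Shannon, Gallager and Berlekamp~\cite{SGB}. Nakibo\u{g}lu and Zheng~\cite{NZ} extended that bound to block codes with feedback and erasures, and recovered the known results at zero erasure exponent. Theirs is the earlier argument closest to Lemma~\ref{lem:cut}. Their exponents concern codes whose erasure probability vanishes, and Lalitha and Javidi~\cite{LJ} obtain such codes by truncating variable-length codes whose decoding time has an exponentially small tail. A constraint on the mean alone gives less: truncation just above the mean is only guaranteed to keep the erasure probability away from one. We handle this by using a strong converse on both sides of the cut.

The tool for doing so, Lemma~\ref{lem:change}, is classical. It is the Chebyshev argument behind Wolfowitz's strong converse and its extension to feedback by Kemperman and Kesten; see~\cite{Wolfowitz}. For the strong converse in adaptive discrimination of two channels, see Hayashi~\cite{Hayashi}. We have not found these ingredients combined in the literature into a proof of the variable-length converse.

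Finer asymptotics are studied by Polyanskiy, Poor and Verd\'u~\cite{PPV} for the DMC and by Trillingsgaard \emph{et al.}~\cite{TYDP} for the common-message DM-BC. Recently, Yavas~\cite{Yavas} proved a tight second-order converse for the DMC, which also recovers~\eqref{eq:burnashev}, using R\'enyi entropy and the extrinsic Jensen--Shannon divergence. We do not recover these finer results.

\subsection{Paper Organization}

Section~\ref{sec:setting} describes the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:converse} prove the lower and the upper bound, respectively, and each closes with a comparison to earlier proofs.

\section{Problem Setting}\label{sec:setting}

\subsection{Notational Conventions}

Logarithms are natural, $D(P\|Q)$ is the relative entropy, and $P^n$ is the $n$-fold product of $P$. We write $z^n=(z_1,\ldots,z_n)$, with $z^0$ the empty sequence. The output of receiver $j$ at time $i$ is $Y_{j,i}$, and $Y_j^n=(Y_{j,1},\ldots,Y_{j,n})$.

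\subsection{Basic Definitions}

A DM-BC is a channel $P_{Y_1,\ldots,Y_K|X}$ with finite alphabets $\calX,\calY_1,\ldots,\calY_K$. Given the message, the past and the current input $X_i$, the outputs at time $i$ have law $P_{Y_1,\ldots,Y_K|X}(\cdot|X_i)$. They need not be conditionally independent of one another. We denote the $j$-th marginal channel by $V_j:=P_{Y_j|X}$, and we discard output letters that no input can produce.

\begin{definition}\label{def:code}
Let $M\ge 2$ be an integer and $N>0$. An $(M,N)$ \emph{variable-length feedback code with termination} (VLFT code) consists of
\begin{itemize}
\item a message $W$, uniform on $\{1,\ldots,M\}$;
\item encoders $X_i=f_i(W,Y_1^{i-1},\ldots,Y_K^{i-1})$ for all $i\ge1$;
\item for each $j$, a stopping time $\tau_j$ of the filtration $\{\sigma(Y_j^n)\}_{n\ge0}$ and an estimate $\hat W_j=g^{(j)}_{\tau_j}(Y_j^{\tau_j})$,
\end{itemize}
such that $\tau:=\max_j\tau_j$ satisfies $\bbE[\tau]\le N$. Its error probability is $\Pe:=\bbP(\hat W_j\ne W\text{ for some }j)$.
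\end{definition}

\begin{definition}\label{def:rel}
A pair $(R,E)\in[0,\infty)^2$ is \emph{achievable} if there are $(M_N,N)$-VLFT codes such that, as $N\to\infty$,
\begin{equation}
\liminf\frac{\ln M_N}{N}\ge R,\qquad \Pe\to0,\qquad \liminf\frac{-\ln \Pe}{N}\ge E .
\end{equation}
The \emph{reliability function} $E(R)$ is the supremum of all $E$ for which $(R,E)$ is achievable.
\end{definition}

These are the definitions of~\cite{TT}, with the usual convention $M\ge2$ made explicit. It matters only at $R=0$, where a code with one message would never err and no finite upper bound could hold.

\begin{definition}\label{def:quantities}
With $x,x'$ ranging over $\calX$ and $j$ over $\{1,\ldots,K\}$, let
\begin{align}
B&:=\max_{x,x'}\min_j D\big(V_j(\cdot|x)\,\|\,V_j(\cdot|x')\big), & C&:=\max_{P_X}\min_j I(X;Y_j),\\
B_j&:=\max_{x,x'} D\big(V_j(\cdot|x)\,\|\,V_j(\cdot|x')\big), & C_j&:=\max_{P_X} I(X;Y_j),\\
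B_{\max}&:=\max_j B_j, & \upC&:=\min_j C_j .
\end{align}
\end{definition}

If $B_{\max}<\infty$, then every $V_j(y|x)$ is positive, so that
\begin{equation}
c:=\max_{j,x,y}\ln\frac1{V_j(y|x)}<\infty . \label{eq:c}
\end{equation}
We use the textbook fact~\cite[Thm.~4.5.1]{Gallager} that the output distribution $q_j$ induced by an input distribution attaining $C_j$ satisfies
\begin{equation}
D\big(V_j(\cdot|x)\,\|\,q_j\big)\le C_j\quad\text{for all }x\in\calX. \label{eq:kkt}
\end{equation}
Indeed, the left side minus the right side is the derivative of $I(X;Y_j)$ at the maximizer, in the direction of the point mass at~$x$.

\begin{definition}
The DM-BC is \emph{less capable} if $I(X;Y_1)\le I(X;Y_j)$ for all $P_X$ and all $j$. It is \emph{stochastically degraded} if, for every $j$, the channel $V_1$ equals $V_j$ followed by some channel from $\calY_j$ to $\calY_1$.
\end{definition}

\section{Main Results}\label{sec:results}

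\begin{theorem}[Truong and Tan~\cite{TT}]\label{thm:main}
For every $K$-user DM-BC with $B_{\max}<\infty$,
\begin{align}
E(R)&\ge B\left(1-\frac RC\right), && 0\le R<C, \label{eq:lower}\\
E(R)&\le \min_{1\le j\le K}B_j\left(1-\frac R{C_j}\right), && 0\le R<\upC. \label{eq:upper}
\end{align}
\end{theorem}

For completeness, we include the consequence for ordered channels.

\begin{theorem}[Truong and Tan~\cite{TT}]\label{thm:degraded}
Let $B_{\max}<\infty$ and $0\le R<C_1$. If the DM-BC is less capable, then
\begin{equation}
B\left(1-\frac R{C_1}\right)\le E(R)\le B_1\left(1-\frac R{C_1}\right). \label{eq:lesscap}
\end{equation}
If it is stochastically degraded, then $E(R)=B_1(1-R/C_1)$.
\end{theorem}

\begin{IEEEproof}
For a less capable channel, $C=\upC=C_1$, so Theorem~\ref{thm:main} gives~\eqref{eq:lesscap}. For a stochastically degraded channel, the data processing inequality shows that $j=1$ attains the minimum in the definition of $C$ for every $P_X$, and in the definition of $B$ for every $(x,x')$. Hence the channel is less capable and $B=B_1$.
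\end{IEEEproof}

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}

Both phases of the scheme use the following test, which is the direct half of Stein's lemma~\cite{CT}.

\begin{lemma}\label{lem:stein}
Let $P,Q$ be distributions on a finite set with $d:=D(P\|Q)<\infty$, and let $0<\theta<1$. The sets $S_n:=\{z^n:P^n(z^n)\ge e^{n\theta d}Q^n(z^n)\}$ satisfy $Q^n(S_n)\le e^{-n\theta d}$ and $P^n(S_n)\to1$.
\end{lemma}

\begin{IEEEproof}
For the first claim, sum the defining inequality over $S_n$. The second is the weak law of large numbers if $d>0$. If $d=0$, then $P=Q$ and $S_n$ contains every sequence.
\end{IEEEproof}

\begin{lemma}\label{lem:ach}
If $B_{\max}<\infty$, then~\eqref{eq:lower} holds.
\end{lemma}

\begin{IEEEproof}
Fix $\gamma\in(R/C,1)$ and $\theta\in(0,1)$ with $\theta\gamma C>R$. Put
\begin{equation}
M:=\lfloor e^{RN}\rfloor+1,\qquad k:=\lfloor\gamma N\rfloor,\qquad l:=\lfloor\theta(1-\gamma)N\rfloor .
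\end{equation}

\emph{Message phase.} Let $P_X$ attain $C$. Lemma~\ref{lem:stein}, applied to $P_{XY_j}$ and $P_X\times P_{Y_j}$, gives a set $S_j\subset(\calX\times\calY_j)^k$. Draw $2M$ codewords independently from $P_X^k$. Receiver $j$ picks any codeword that forms a pair in $S_j$ with its output, using a fixed rule to break ties or if there is none. A codeword that was not sent is independent of the output, and $I(X;Y_j)\ge C$. So the average probability that some receiver errs is at most
\begin{equation}
\sum_{j=1}^K\big(1-P_{XY_j}^k(S_j)\big)+2KMe^{-k\theta C}\to0 .
\end{equation}
Fix a codebook that is at least as good as the average, keep its best $M$ codewords, and let a receiver that picks a discarded codeword output message $1$. Then, for every message, the probability that some receiver errs is at most a number $\alpha_N\to0$, namely twice the bound above.

\emph{Control phase.} Let $(\xa,\xr)$ attain $B$. Lemma~\ref{lem:stein}, applied to $V_j(\cdot|\xa)$ and $V_j(\cdot|\xr)$, gives a set $S_j'\subset\calY_j^l$. Say that receiver $j$ \emph{accepts} if its $l$ outputs lie in $S_j'$. When $\xa$ is sent $l$ times, all receivers accept except with a probability $\beta_N\to0$. When $\xr$ is sent $l$ times, some receiver accepts with probability at most $Ke^{-l\theta B}$.

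\emph{The code.} Time is divided into rounds of length $k+l$. In every round the encoder first sends the codeword of $W$, and computes from the feedback the $K$ estimates based on these $k$ uses. It then sends $\xa$ $l$ times if all of them are correct, and $\xr$ $l$ times otherwise. It does so regardless of which receivers have already stopped. Receiver $j$ stops at the end of the first round in which it accepts, and outputs its estimate from that round.

Call a round \emph{good} if all estimates are correct and all receivers accept, and \emph{bad} if some receiver accepts a wrong estimate. Given $W$, the rounds are independent and identically distributed. Each fails to be good with probability at most $\eta_N:=\alpha_N+\beta_N\to0$, and is bad with probability at most $\alpha_NKe^{-l\theta B}$. Every receiver has stopped by the end of the first good round. Since $\gamma+\theta(1-\gamma)<1$, for large $N$ we get
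\begin{equation}
\bbE[\tau]\le\frac{k+l}{1-\eta_N}\le N .
\end{equation}
An error requires a bad round that is not preceded by a good one, so
\begin{equation}
\Pe\le\sum_{\mu\ge1}\eta_N^{\mu-1}\alpha_NKe^{-l\theta B}=\frac{K\alpha_N}{1-\eta_N}\,e^{-l\theta B}.
\end{equation}
This tends to zero, even if $B=0$, and shows that $(R,\theta^2(1-\gamma)B)$ is achievable. Let $\theta\uparrow1$ and then $\gamma\downarrow R/C$.
\end{IEEEproof}

The scheme is that of Yamamoto and Itoh~\cite{YI}, in the broadcast form given in~\cite{TT}. The message phase is the usual random coding argument with threshold decoding~\cite{Shannon57}, applied to several channels at once as for compound channels~\cite{BBT}. Our analysis differs from~\cite{TT} in using the first good round, which bounds all $K$ stopping times at once.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:converse}

We first record the change of measure, then apply it twice to an arbitrary code, and finally choose the parameters.

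\begin{lemma}\label{lem:change}
Let $\calZ$ be finite, $n\ge0$, and let $P,Q$ be distributions on $\calZ^n$. Suppose that for all $i\le n$ and all $z^{i-1}$, the conditional distributions $P(\cdot|z^{i-1})$ and $Q(\cdot|z^{i-1})$ of the $i$-th symbol have all entries at least $e^{-c}$ and satisfy $D\big(P(\cdot|z^{i-1})\,\|\,Q(\cdot|z^{i-1})\big)\le d$. Then, for all $A\subset\calZ^n$ and $t>0$,
\begin{equation}
P(A)\le e^{nd+t}\,Q(A)+\frac{nc^2}{t^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z^n\sim P$ and $L_i:=\ln\frac{P(Z_i|Z^{i-1})}{Q(Z_i|Z^{i-1})}$, so that $|L_i|\le c$ and $\bbE[L_i|Z^{i-1}]\le d$. The variables $L_i-\bbE[L_i|Z^{i-1}]$ have mean zero and variance at most $c^2$. They are uncorrelated, since the $i$-th has conditional mean zero given $Z^{i-1}$, which determines the earlier ones. By Chebyshev's inequality, $\sum_iL_i>nd+t$ has probability at most $nc^2/t^2$. Every sequence outside this event satisfies $P(z^n)\le e^{nd+t}Q(z^n)$.
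\end{IEEEproof}

\begin{lemma}\label{lem:cut}
Let $B_{\max}<\infty$, and let $c$ be as in~\eqref{eq:c}. For every $(M,N)$-VLFT code, every $j$, all integers $m,l\ge0$ and all $t>0$,
\begin{equation}
\bbP\big(\tau_j\le m+l,\ \hat W_j=W\big)\le\frac{e^{mC_j+t}}{M}\,\mathbf 1\{m>0\}+e^{lB_j+t}\,\Pe+\frac{(m+l)c^2}{t^2}. \label{eq:cut}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $P_w$ denote the law of $Y_j^{m+l}$ given $W=w$, as well as its marginals and conditionals. Let $\calV$ be the convex hull of the rows $V_j(\cdot|x)$. It contains $q_j$. Because the channel is memoryless, it also contains
\begin{equation}
P_w(\cdot|y^{i-1})=\sum_{x}\bbP\big(X_i=x\,\big|\,W=w,\,Y_j^{i-1}=y^{i-1}\big)\,V_j(\cdot|x). \label{eq:mixture}
\end{equation}
Members of $\calV$ have all entries at least $e^{-c}$, so by induction the conditioning events in~\eqref{eq:mixture} have positive probability. By~\eqref{eq:kkt} and the joint convexity of relative entropy,
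\begin{equation}
D(p\|q_j)\le C_j\quad\text{and}\quad D(p\|p')\le B_j\qquad\text{for all }p,p'\in\calV. \label{eq:hull}
\end{equation}
Define
\begin{align}
A_w&:=\big\{y^{m+l}:\text{on seeing $y^{m+l}$, receiver $j$ has stopped and decided $w$}\big\},\\
G_w&:=\big\{u\in\calY_j^m:P_w(u)>P_{w'}(u)\text{ for all }w'\ne w\big\}.
\end{align}

\emph{The first $m$ symbols.} Lemma~\ref{lem:change} with $Q=q_j^m$ and $d=C_j$ gives
\begin{equation}
P_w(G_w)\le e^{mC_j+t}q_j^m(G_w)+\frac{mc^2}{t^2}. \label{eq:first}
\end{equation}

\emph{The last $l$ symbols.} If $u\in\calY_j^m\setminus G_w$, there is a rival $w'\ne w$ with $P_w(u)\le P_{w'}(u)$. Apply Lemma~\ref{lem:change} with $d=B_j$ to the laws of the last $l$ symbols under $P_w(\cdot|u)$ and $P_{w'}(\cdot|u)$, and multiply by $P_w(u)$. This gives
\begin{equation}
P_w(u)P_w(A_w|u)\le e^{lB_j+t}P_{w'}(u)P_{w'}(A_w|u)+P_w(u)\frac{lc^2}{t^2}.
\end{equation}
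Bound the term involving $w'$ by its sum over all $w'\ne w$, and then sum over $u\notin G_w$. The prefixes in $G_w$ contribute at most $P_w(G_w)$ to $P_w(A_w)$, so together with~\eqref{eq:first} we obtain
\begin{equation}
P_w(A_w)\le e^{mC_j+t}q_j^m(G_w)+e^{lB_j+t}\sum_{w'\ne w}P_{w'}(A_w)+\frac{(m+l)c^2}{t^2}. \label{eq:second}
\end{equation}

Now average~\eqref{eq:second} over $w$. The left side becomes the left side of~\eqref{eq:cut}. The sets $G_w$ are disjoint, and they are empty when $m=0$ because $M\ge2$. Hence $\sum_wq_j^m(G_w)\le\mathbf 1\{m>0\}$. Finally, $\frac1M\sum_w\sum_{w'\ne w}P_{w'}(A_w)=\bbP(\tau_j\le m+l,\ \hat W_j\ne W)\le\Pe$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
If $B_{\max}<\infty$, then~\eqref{eq:upper} holds.
\end{lemma}

\begin{IEEEproof}
Fix $j$ and $0\le R<\upC$. Then $C_j>0$, so the rows of $V_j$ are not all equal and $B_j>0$. Consider codes achieving $(R,E)$. We may assume $E>0$, since otherwise there is nothing to prove. For $\theta\in(0,1)$, apply Lemma~\ref{lem:cut} with
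\begin{equation}
m:=\lfloor\theta NR/C_j\rfloor,\qquad l:=\lfloor\theta NE/B_j\rfloor,\qquad t:=N^{2/3}.
\end{equation}
The first term in~\eqref{eq:cut} is zero if $R=0$, and is at most $e^{-(1-\theta)RN+o(N)}$ otherwise. The second is at most $e^{-(1-\theta)EN+o(N)}$, and the third is $O(N^{-1/3})$. Since also $\Pe\to0$,
\begin{equation}
\bbP(\tau_j\le m+l)\to0 . \label{eq:whp}
\end{equation}
Therefore $N\ge\bbE[\tau_j]\ge(m+l)(1-o(1))$. Dividing by $N$, and letting $N\to\infty$ and then $\theta\uparrow1$, we get $R/C_j+E/B_j\le1$. As $j$ is arbitrary, this is~\eqref{eq:upper}.
\end{IEEEproof}

Lemmas~\ref{lem:ach} and~\ref{lem:converse} together prove Theorem~\ref{thm:main}.

We close by comparing this converse with the earlier ones. The proof in~\cite{TT} needs six preliminary lemmas, including drift and jump bounds for the logarithm of the posterior entropy, before it constructs its submartingale. Here the dependence of the input on the other receivers' outputs is absorbed by the single identity~\eqref{eq:mixture}.

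The proof in~\cite{BNRT} cuts at a random time. It uses Fano's inequality and optional stopping before the cut, a bound on the overshoot of the posterior and a two-case partition of the message set at the cut, and optional stopping again with the log-sum and Jensen inequalities after it. The random cut is needed there because Fano's inequality controls only an average. Lemma~\ref{lem:change} holds with high probability, so a deterministic cut suffices, a single rival message replaces the partition, and the same lemma serves on both sides.

The price is that~\eqref{eq:cut} is useful only when $t$ is at least of order $\sqrt{m+l}$, so it is not suited to second-order questions such as those in~\cite{Yavas}. In return, \eqref{eq:whp} gives more than a bound on the mean. For codes achieving $(R,E)$ with $R<\upC$ and $E>0$, and for any $\theta<1$, receiver $j$ stops before time $\theta N(R/C_j+E/B_j)$ only with vanishing probability.

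\end{document}
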